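\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Guard}{\mathrm{Guard}}

\title{The Regret to a Fixed Version in Non-Stationary A/B Tests:\\ Two, Three and Four Versions Have Different Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An automated A/B test should not fall far behind any single version of the system over any period of time. Mu\~noz Medina, Vassilvitskii and Yin base their Follow-The-Best-Interval algorithm on this shortfall. For two versions, with rewards that form $N$ i.i.d.\ segments of gap $\Delta$, their analysis rests on bounding it by $\tilde O(N/\Delta^3)$. The best bound that we can derive from other known results is $\tilde O(\sqrt N/\Delta)$.

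We determine how small any algorithm can make the shortfall. The answer depends on the number $K$ of versions. For long horizons, and up to logarithmic factors, it is
\[
\frac{N^{1/4}}{\Delta}+\frac{N^{1/2}}{\Delta^{1/2}}\quad(K=2),\qquad
\frac{N^{2/5}}{\Delta}+\frac{N^{1/2}}{\Delta^{3/4}}\quad(K=3),\qquad
\frac{N^{1/2}}{\Delta}\quad(K\ge4).
\]
The lower bounds hold already for the expected regret over the whole horizon. The matching algorithm controls all intervals at once, with high probability, and keeps the shifting regret at $\tilde O(N/\Delta)$.
\end{abstract}

\section{Introduction}

A conventional A/B test ends with one version of a system being launched. When the better version changes with the hour or the season, it is attractive to keep several versions alive and let an agent divide the traffic among them. The owner of the system will then ask, at each review, whether one of the versions would have done better on its own during the period under review. That period is set by the calendar, and the environment may have shifted many times within it.

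Mu\~noz Medina, Vassilvitskii and Yin~\cite{mvy} model such tests by rewards that are i.i.d.\ on each of $N$ segments, with the best version of each segment ahead by at least $\Delta$. Their algorithm, Follow-The-Best-Interval (FTBI), is driven by exactly the owner's question. For each version and each dyadic interval it records the amount by which that version has beaten the agent, calls this amount a \emph{weight}, and follows the largest active weight. Their main technical result~\cite[Theorem 3]{mvy}, applied repeatedly, bounds the expected largest weight by $O(N\log^2T/\Delta^3)$ for two versions. Their shifting regret bound of $O(N^2\log^3T/\Delta^3)$ follows from it.

We ask how far the bound on the weights can be improved, by any algorithm, and answer the question up to logarithmic factors. In expert learning the number of experts usually enters the regret only through a logarithm. Here it changes the exponents. When $N\le\Delta^{-2}$, the optimal rate is $N^{1/4}/\Delta$ for two versions, $N^{2/5}/\Delta$ for three, and $N^{1/2}/\Delta$ for four or more. When $N$ is very large, all three rates grow as $\sqrt N$, with three different powers of $\Delta$.

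After reviewing the background, we define the model in Section~\ref{sec:setup} and our algorithm in Section~\ref{sec:alg}. Section~\ref{sec:analysis} states the lower and upper bounds and explains the exponents. The proofs are completed in the Appendix.

\subsection{Expert Learning}

Each version can be regarded as an expert whose reward is revealed after every round. For a fixed number of experts, the regret to the best one is of order $1/\Delta$ when rewards are i.i.d.\ with gap $\Delta$, and of order $\sqrt T$ when they are arbitrary. The hard instance in the second case has two experts whose means differ by about $1/\sqrt T$.

The gap assumption forbids this instance, but shifts allow the environment to imitate it. The imitation has a side effect. Within a segment some expert is ahead, and an agent that notices this can earn more than every fixed expert. The optimal regret is determined by how well the environment can conceal these local advantages using $N$ segments. A third and a fourth expert each give it a better way to conceal them.

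\subsection{Related work}

Shifting regret goes back to Herbster and Warmuth~\cite{hw}. The largest regret over an interval is the adaptive regret of Hazan and Seshadhri~\cite{hs}; see also Daniely et al.~\cite{dgs}. For one segment the optimal regret is $\Theta(\log K/\Delta)$~\cite{gse,mg}. For $N$ segments, AdaNormalHedge of Luo and Schapire~\cite{ls} has shifting regret $\tilde O(N/\Delta)$, and Wei et al.~\cite{whl} give tight bounds on the shifting regret in terms of the total variance.

The closest result on regret to a fixed expert is due to Ito~\cite{ito}. He shows that the optimal regret for i.i.d.\ rewards with total corruption $C$ is $\tilde\Theta(1/\Delta+\sqrt{C/\Delta})$, and that second-order regret bounds imply this rate. In our model, an expert that beats AdaNormalHedge in expectation is best in every round up to a corruption of $\tilde O(N/\Delta)$. Combining the two works therefore gives regret $\tilde O(\sqrt N/\Delta)$ to a fixed expert. We show that this rate is optimal for $K\ge4$, and we find the polynomially smaller optimal rates for $K=2$ and $K=3$. Our term $\sqrt{N/\Delta}$ is the analogue of Ito's lower bound, with one-round segments in the role of corruptions.

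Our algorithm uses several known tools. Competing with all experts while losing almost nothing to a designated strategy was studied by Even-Dar et al.~\cite{ekmw}, Kapralov and Panigrahy~\cite{kp}, and Sani et al.~\cite{snl}. Our subroutine for this task is the Prod update of~\cite{snl} with the mixing step of~\cite{hw}, and its stochastic analysis follows the self-bounding argument of~\cite{gse}. We also use the fact, familiar in finance~\cite{dao}, that a linear trend rule earns the difference between long-term and short-term variance. As in~\cite{chiang}, our rule gives extra weight to the latest reward.

\section{Setup}\label{sec:setup}

There are $K\ge2$ experts and $T\ge2$ rounds. In round $t$ the agent picks a probability vector $x_t$ over $[K]$, observes $r_t\in[0,1]^K$, and earns $\langle x_t,r_t\rangle$. The vector $x_t$ describes a split of the traffic. An agent that must use one version per round can sample it from $x_t$, with the same expected rewards.

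Let $N\ge1$ and $0<\Delta\le1$. In an \emph{$(N,\Delta)$-environment}, the vectors $r_t$ are independent and $[T]$ is divided into at most $N$ intervals, called segments. Within each segment the vectors are identically distributed, and one expert has a mean that exceeds all other means by at least $\Delta$. As in~\cite{mvy}, the segments and distributions are fixed in advance and hidden from the agent, and the coordinates of $r_t$ may be dependent.

\begin{definition}
The weight of expert $k$ on an interval $I\subseteq[T]$ is
\[
W(k,I)=\sum_{t\in I}\big(r_t(k)-\langle x_t,r_t\rangle\big).
\]
The largest weight, the pseudo-regret to a fixed expert, and the shifting pseudo-regret are
\[
W^*=\max_{k,I}W(k,I),\qquad F_T=\max_k\E\,W(k,[T]),\qquad
R_T=\sum_{t=1}^T\Big(\max_k\E\,r_t(k)-\E\langle x_t,r_t\rangle\Big).
\]
\end{definition}

Since $F_T\le\E W^*$, we prove lower bounds for $F_T$ and upper bounds for $W^*$. We write $L=\lceil\ln(KT)\rceil\ge2$ and
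\[
\Gamma_K=\begin{cases}
\max\{N^{1/4}\Delta^{-1},\ N^{1/2}\Delta^{-1/2}\},&K=2,\\
\max\{N^{2/5}\Delta^{-1},\ N^{1/2}\Delta^{-3/4}\},&K=3,\\
N^{1/2}\Delta^{-1},&K\ge4.
\end{cases}
\]
The constants in $O$, $\Omega$ and $\Theta$ are universal. A tilde hides powers of $L$.

\section{Hedge-Over-Pairs}\label{sec:alg}

Exponential weights with learning rate $\eta$ pays about $1/\eta$ once, and then about $\eta$ for every round in which it hesitates between two experts. Our algorithm, Hedge-Over-Pairs, assigns to each pair of experts a short-lived strategy that earns this second cost back. It has three components.

\paragraph{The guard.}
Let $\beta$ be a strategy that proposes the probability vector $\beta_t$ in round $t$, and let $0<\gamma\le1/2$. The strategy $\Guard(\beta,\gamma)$ treats $\beta$ as an extra expert $0$, with reward $r_t(0)=\langle\beta_t,r_t\rangle$. Put $\epsilon=(KT)^{-3}$ and $\pi=(1-K\epsilon,\epsilon,\dots,\epsilon)$. Starting from $w_1=\pi$, the guard plays the mixture $w_t$ of experts $0,\dots,K$, earns $\hat r_t=\sum_{k=0}^Kw_t(k)r_t(k)$, and updates
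\begin{equation}\label{eq:guard}
w_{t+1}(k)=(1-\epsilon)\,w_t(k)\,\frac{1+\gamma(r_t(k)-r_t(0))}{1+\gamma(\hat r_t-r_t(0))}+\epsilon\,\pi(k).
\end{equation}

\paragraph{Blocks.}
Let $h=\lceil100/\Delta\rceil$ if $K\ge4$, and
\[
h=\big\lceil\max\{N^{-1/4}\Delta^{-1},\Delta^{-1/2}\}\big\rceil\ \text{ if }K=2,\qquad
h=\big\lceil\max\{N^{-1/5}\Delta^{-1},\Delta^{-1/2}\}\big\rceil\ \text{ if }K=3.
\]
Time is cut into blocks of length $b=Lh^2$; the last one may be incomplete. For a small universal constant $c_0>0$, set
\[
H=100Lh,\quad \eta=\frac{c_0}{\Gamma_K+L/\Delta},\quad
\kappa=\frac{3\eta}{\Delta}\ind_{\{K=3\}},\quad
\lambda=3\eta b+2\kappa H,\quad a=8\eta+\frac{4\lambda}{(\Delta b)^2}.
\]
We check in Appendix~\ref{app:block} that
\begin{equation}\label{eq:par}
32\eta H\le4aH\le1,\qquad \kappa\le\frac1{400L},\qquad a\le3\lambda,\qquad N\lambda=O(L\Gamma_K).
\end{equation}
Inside a block we number the rounds $n=1,\dots,b$, and write $S_n(k)$ for the reward of expert $k$ in the first $n$ of them. The best reward obtainable with at most one switch, and the \emph{score} of expert $k$, are
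\begin{equation}\label{eq:M}
M=\max_{k,k',\ 0\le n\le b}\big(S_n(k)+S_b(k')-S_n(k')\big),\qquad
\tilde S(k)=\max\{S_b(k),\,M-H\}.
\end{equation}
All scores lie in $[M-H,M]$.

\paragraph{Pair strategies.}
For $j,k\in[K]$ we define a strategy $\beta_{jk}$ that lasts for one block. The strategy $\beta_{jj}$ always plays $j$. For $j\ne k$, let $d_n=r_n(j)-r_n(k)$ and $D_n=S_n(j)-S_n(k)$, with $d_0=D_0=0$.
\begin{itemize}
\item The \emph{trend rule} puts mass $\frac12+y_n$ on $j$ and $\frac12-y_n$ on $k$, where $y_n$ is $a(2D_{n-1}+d_{n-1})$ clipped to $[-\frac12,\frac12]$.
\item When $K=3$, the \emph{canary rule} plays the remaining expert $l$ until $S_n(l)-\frac12(S_n(j)+S_n(k))$ first falls below $-H$. After that it splits evenly between $j$ and $k$.
\end{itemize}
The strategy $\beta_{jk}$ mixes the two rules in proportions $1-\kappa$ and $\kappa$. For $K\ne3$ it is just the trend rule. Algorithm~\ref{alg} puts the components together.

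\begin{algorithm}[h]
\caption{Hedge-Over-Pairs}\label{alg}
\begin{algorithmic}
\STATE Play $\Guard(\beta,\Delta/4)$ over the whole horizon, where $\beta$ is the following strategy.
\STATE Let $p_1$ be uniform on $[K]$.
\FOR{blocks $i=1,2,\dots$}
\STATE Start a new copy of $\Guard(\beta_{jk},1/(2h))$ for every $(j,k)\in[K]^2$.
\STATE During the block, propose the mixture of these copies with coefficients $p_i(j)p_i(k)$.
\STATE Compute the scores $\tilde S_i$ of the block and $\Phi_i=\sum_kp_i(k)e^{\eta\tilde S_i(k)}$.
\STATE Set $p_{i+1}(k)=(1-\epsilon)p_i(k)e^{\eta\tilde S_i(k)}/\Phi_i+\epsilon/K$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Remark.}
Splitting traffic, or randomizing, is necessary. Suppose that an agent picks one of two versions deterministically, as FTBI does, and that $T\ge N$. The classical adversary gives reward $0$ to the chosen version and $1$ to the other for $N-1$ rounds, and then lets the leading version win until the end. This forces $F_T\ge(N-1)/2$.

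\section{Analysis}\label{sec:analysis}

Our main result is a pair of matching bounds.

\begin{theorem}\label{thm:lower}
There are universal constants $c,\Delta_0>0$ with the following property. Let $K,T\ge2$, $N\ge1$ and $0<\Delta\le\Delta_0$. For every agent, even a randomized one that knows these parameters, there is an $(N,\Delta)$-environment in which
\[
F_T\ge c\,\min\Big\{\sqrt T,\ \frac{\Gamma_K}{\sqrt{\ln(2N)}}\Big\}.
\]
For $K=2$ the bound holds without the factor $\sqrt{\ln(2N)}$.
\end{theorem}

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ such that, in every $(N,\Delta)$-environment, Hedge-Over-Pairs satisfies
\[
W^*\le C\Big(\Gamma_KL+\frac{L^2}{\Delta}\Big)
\]
with probability at least $1-T^{-4}$. Moreover, $R_T\le56NL/\Delta$.
\end{theorem}

A guard with $\gamma=1/(2\sqrt T)$ always has $W^*=O(L\sqrt T)$, by Lemma~\ref{lem:guard}(a) below. Hence, for $\Delta\le\Delta_0$, the minimax values of both $F_T$ and $\E W^*$ are $\tilde\Theta(\min\{\sqrt T,\Gamma_K\})$. The rate $\Gamma_K$ can also be attained without knowing $N$ or $\Delta$.

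\begin{corollary}\label{cor}
There is an algorithm that knows only $K$ and $T$ and has $\E W^*=O(\Gamma_KL^4)$ in every $(N,\Delta)$-environment, for all $N$ and $\Delta$.
\end{corollary}

\subsection{Proof Sketch}

We first explain the exponents informally, ignoring logarithms. The full proof of Theorem~\ref{thm:lower} is in Appendix~\ref{app:lower}.

For $n$ rounds, give one of experts $1$ and $2$ a hidden advantage of order $1/\sqrt n$. This costs the agent $\sqrt n$. To satisfy the gap condition, we add a random piecewise constant perturbation to the means, which we call a \emph{mask}. The agent must not be able to earn more than $1/\sqrt n$ per round by predicting the mask. The question is how large $n$ can be when the mask has $N$ pieces.

With two experts, the mask favors a random one of them by $\Delta$ in each block of $\ell$ rounds. The agent can guess which one with advantage $\Delta\sqrt\ell$, and so earns $\Delta^2\sqrt\ell$ per round. Equating this with $1/\sqrt{N\ell}$ gives $n=N\ell=N^{1/2}/\Delta^2$.

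With four experts, the mask need not touch experts $1$ and $2$. In each block one of experts $3$ and $4$ is the best and the other is considerably worse, so neither is worth playing until the agent can tell them apart. Blocks can then have length $1/\Delta^2$, and $n=N/\Delta^2$.

With three experts, expert $3$ has no partner. It is the best in all but a fraction $q$ of the blocks, and in those it is behind by $\Delta/q$, which makes it unprofitable on average. The two kinds of block are hard to distinguish if $\ell=q^2/\Delta^2$. In the exceptional blocks we must fall back on the two-expert mask, from which the agent earns an average of $q\Delta^2\sqrt\ell=q^2\Delta$ per round. Only these blocks use up segments, so $n=N\ell/q$. The balance is at $q=N^{-1/5}$, where $n=N^{4/5}/\Delta^2$.

The second terms of $\Gamma_2$ and $\Gamma_3$ come from another mask, which uses one-round segments to make the rewards of experts $1$ and $2$ reveal nothing about it.

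\medskip
Theorem~\ref{thm:upper} shows that no environment does substantially better than these. It follows from two lemmas, proved in Appendices~\ref{app:guard} and~\ref{app:block}.

\begin{lemma}\label{lem:guard}
Run $\Guard(\beta,\gamma)$ for at most $T$ rounds, and let $I$ be an interval of these rounds.
\begin{enumerate}
\item[(a)] For every $k\in[K]$, $\sum_{t\in I}(r_t(k)-\hat r_t)\le7L/\gamma+\gamma|I|$.
\item[(b)] We have $\sum_{t\in I}(r_t(0)-\hat r_t)\le7L/\gamma$. If $I$ begins with the guard's first round, the sum is at most $1/(2\gamma T^2)$.
\item[(c)] If $\gamma=\Delta/4$ and $I$ is a segment with best expert $k$, then $\E\sum_{t\in I}(r_t(k)-\hat r_t)\le56L/\Delta$.
\end{enumerate}
\end{lemma}

In a complete block, let $G_{jk}$ be the total reward of $\Guard(\beta_{jk},1/(2h))$, and let
\[
Q_{jk}=\frac{\tilde S(j)+\tilde S(k)}2+\frac\eta2\big(\tilde S(j)-\tilde S(k)\big)^2 .
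\]
This is what exponential weights needs the pair to earn. The next lemma says that the pair does earn it, apart from a charge for each shift.

\begin{lemma}\label{lem:block}
Consider a complete block that meets $z+1$ segments. There is an event $\cE$, determined by the rewards of the block, such that $\Prob\{\cE\}\ge1-T^{-7}$ and, for all $j,k$,
\[
\E\big[e^{\eta(Q_{jk}-G_{jk})}\ind_\cE\big]\le\exp\big(\eta(10\lambda z+2/T)\big).
\]
\end{lemma}

We now prove Theorem~\ref{thm:upper}. The bound on $R_T$ is Lemma~\ref{lem:guard}(c), summed over the segments. For the weights, recall that $e^x\le1+x+x^2$ for $|x|\le1$. Since $\eta H\le1$, in block $i$ we have
\[
\frac1\eta\ln\Phi_i\le\langle p_i,\tilde S_i\rangle+\eta\operatorname{Var}_{k\sim p_i}\tilde S_i(k)=\sum_{j,k}p_i(j)p_i(k)Q_{jk}.
\]
The strategy $\beta$ earns $G_i=\sum_{j,k}p_i(j)p_i(k)G_{jk}$ in this block. Put $Y_i=\sum_{j,k}p_i(j)p_i(k)(Q_{jk}-G_{jk})$. Consider a run of consecutive complete blocks. Telescoping the update of $p_i(k)\in[\epsilon/K,1]$ over the run gives
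\[
\sum_i\big(\eta\tilde S_i(k)-\ln\Phi_i\big)\le\ln(K/\epsilon)+2\epsilon T\le5L.
\]
Scores are at least as large as rewards, so on this run expert $k$ beats $\beta$ by at most
\begin{equation}\label{eq:run}
\sum_i\big(\tilde S_i(k)-G_i\big)\le\frac{5L}\eta+\sum_iY_i .
\end{equation}

The variables $Q_{jk},G_{jk}$ and the event $\cE_i$ of block $i$ are independent of the earlier blocks, which determine $p_i$. By convexity, the bound of Lemma~\ref{lem:block} also holds for the conditional expectation of $e^{\eta Y_i}\ind_{\cE_i}$ given those blocks. Therefore
\[
\E\prod_ie^{\eta Y_i}\ind_{\cE_i}\le\exp\big(\eta(10\lambda N+2)\big).
\]
Apply Markov's inequality to each of the at most $T^2$ runs. Outside an event of probability $T^2e^{-6L}+T\cdot T^{-7}\le T^{-4}$, every run has $\sum_iY_i\le10\lambda N+2+6L/\eta$. By~\eqref{eq:par}, the right side of~\eqref{eq:run} is then $O(\Gamma_KL+L^2/\Delta)$.

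Finally, any interval consists of a run, possibly empty, and at most two pieces shorter than $b$. On the run, the outer guard loses at most $28L/\Delta$ to $\beta$, by Lemma~\ref{lem:guard}(b). On each piece it loses at most $28L/\Delta+\Delta b/4$ to any expert, by Lemma~\ref{lem:guard}(a). This is $O(L/\Delta)$ because $h\le101/\Delta$, and Theorem~\ref{thm:upper} follows.

To obtain Corollary~\ref{cor}, list the guesses $(2^i,2^{-j})$ for $(N,\Delta)$, where $0\le i,j\le\lceil\log_2T\rceil$, in increasing order of the bound that Theorem~\ref{thm:upper} assigns to them. For each guess in turn, run a new copy of Hedge-Over-Pairs with horizon $T$ until some weight within its own phase exceeds its bound. If the list runs out, play arbitrarily.

We may assume $N\le T$, and also $\Delta\ge1/T$, since $W^*\le T$. Some guess then has $N\le2^i\le2N$ and $\Delta/2\le2^{-j}\le\Delta$, and its bound is $O(\Gamma_KL^2)$. Condition on the history at the start of its phase, if that phase is reached. The remaining rewards, extended to length $T$ by the last distribution, form an environment that fits the guess. So the guess is abandoned with probability at most $T^{-4}$. Otherwise every interval meets $O(L^2)$ phases, each of which contributes at most this guess's bound plus one. This proves the corollary.

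\section{Conclusion}

We have found, up to logarithmic factors, the smallest possible regret to a fixed version in the non-stationary A/B testing model of~\cite{mvy}. Tests with two, three and four versions have three different rates, and further versions affect only the logarithms. Our algorithm serves to establish these rates, and we have not optimized its constants or evaluated it empirically. The exact logarithmic factors remain open, as do the rates when shifts may be timed in response to the observed rewards.

\section*{Appendix}
\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We work with the centered rewards $2r_t-1\in[-1,1]^K$. This doubles all weights, and the required gap becomes $2\Delta$. A \emph{sign} is a random variable with values in $\{-1,1\}$.

A \emph{mask} of length $T_0$ is a random sequence $(\nu_t,\omega_t(3),\dots,\omega_t(K))_{t\le T_0}$ with entries in $[-\alpha,\alpha]$, where $\Delta\le\alpha\le1$. We take $\alpha=1$ unless stated otherwise. Given the mask, draw independent signs $B_t$ and $Z_t(k)$ with means $\nu_t$ and $\omega_t(k)$. Let $\cG_t$ be generated by these signs up to round $t$, and put $\zeta=1/(64\sqrt{T_0})$. The mask is \emph{valid} if the following conditions hold.
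\begin{enumerate}
\item[(M1)] For every $t$ and every $|s|\le\Delta$, one of the $K$ numbers $\pm(\nu_t+s)/2,\ \omega_t(3),\dots,\omega_t(K)$ exceeds all the others by at least $2\Delta$.
\item[(M2)] For every $t$, $\E\big|\E[\nu_t\mid\cG_{t-1}]\big|\le\zeta$.
\item[(M3)] For every $t$, $\sum_{k\ge3}\E\big(\E[\omega_t(k)\mid\cG_{t-1}]\big)_+\le\zeta$.
\item[(M4)] The mask has $N$ or more constant pieces with probability at most $\zeta/\alpha$.
\end{enumerate}
We use three lemmas, proved in Appendix~\ref{app:tools}.

\begin{lemma}\label{lem:sign}
Let $\sigma$ be a fair sign and, given $\sigma$, let $A_1,\dots,A_n$ be independent signs with mean $\sigma v$, where $0\le v\le1$. Then $\E|\E[\sigma\mid A_1,\dots,A_n]|\le v\sqrt n$.
\end{lemma}

\begin{lemma}\label{lem:lr}
Let $P$ and $P'$ be laws of $n$ independent signs with all means in $[-g,g]$, where $g\le1/2$. If $N\ge2$ and $ng^2\le1/(24\ln N)$, then $P\{dP'/dP<1/4\}\le1/N$.
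\end{lemma}

\begin{lemma}\label{lem:mask}
Suppose that $1\le T_0\le1/(16\Delta^2)$, or that there is a valid mask of length $T_0$. Then every agent has $F_T\ge\frac1{64}\sqrt{\min\{T,T_0\}}$ in some $(N,\Delta)$-environment.
\end{lemma}

The first alternative of Lemma~\ref{lem:mask} proves the theorem when $N$ is bounded by a constant. We therefore assume that $N$ is larger, and $\Delta$ smaller, than suitable universal constants. It remains to construct valid masks of length $\Omega(\Gamma_2^2)$ for $K=2$, and of length $\Omega(\Gamma_K^2/\ln N)$ for $K\ge3$.

Put $\delta=4\Delta$ and $\Lambda=48\ln N$. Our masks consist of independent blocks, so only the signs of the current block matter in (M2) and (M3). We use two ways of choosing $\nu_t$ on a block of length $\ell$.
\begin{itemize}
\item In a \emph{coin block}, $\nu_t$ is constant and equals $\delta$ or $-\delta$ with equal probability. By Lemma~\ref{lem:sign}, the quantity in (M2) is at most $\delta^2\sqrt\ell$.
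\item In a \emph{burst block}, the $\nu_t$ are independent. Each equals $-1$ (a \emph{burst}) with probability $\delta/(1+\delta)$, and $\delta$ otherwise. As $\E\nu_t=0$, the $B_t$ are independent fair signs, and the quantity in (M2) is zero.
\end{itemize}
In both cases $|\nu_t+s|\ge3\Delta$ for $|s|\le\Delta$. For (M4) we will use the following consequence of Markov's inequality. If a mask has at most $2J+1$ pieces, where
\begin{equation}\label{eq:count}
\E\,2^J\le e^{0.23N}\qquad\text{and}\qquad\alpha^2T_0\le N^2,
\end{equation}
then the probability in (M4) is at most $2^{-(N-1)/2}e^{0.23N}\le2e^{-N/10}\le1/(64N)\le\zeta/\alpha$.

\paragraph{Two experts.}
If $N\le\Delta^{-2}$, use $N-1$ coin blocks of length $\ell=\lfloor1/(64\delta^2\sqrt N)\rfloor$, which is positive for small $\Delta$. Condition (M2) holds because $\delta^2\sqrt{\ell T_0}\le\delta^2\ell\sqrt N\le1/64$, and the other conditions are immediate. The length is $T_0=\Theta(\sqrt N/\Delta^2)=\Theta(\Gamma_2^2)$.

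If $N>\Delta^{-2}$, use one burst block of length $T_0=\lfloor N/(20\delta)\rfloor=\Theta(\Gamma_2^2)$. The number $J$ of bursts satisfies $\E2^J\le e^{N/20}$, and $T_0\le N^2$. So~\eqref{eq:count} holds and the mask is valid.

These masks stay valid for $K\ge3$ if we set $\omega_t(k)=-1$. When $64\Lambda\delta>1$, we have $\Gamma_K^2/\ln N=O(N/\Delta)=O(\Gamma_2^2)$, so they already suffice. From now on we assume $64\Lambda\delta\le1$.

\paragraph{Four or more experts.}
Let $g=4\delta$, and use $N-1$ blocks of length $\ell=\lfloor1/(\Lambda g^2)\rfloor\ge1$. Set $\nu_t=0$, and $\omega_t(k)=-1$ for $k\ge5$. On each block, $(\omega_t(3),\omega_t(4))$ is constant and equals $(\delta,-g)$ or $(-g,\delta)$ with equal probability. Only (M3) needs an argument.

Let $E\in\cG_{t-1}$ be the event that the conditional mean of $\omega_t(3)$ is positive. On $E$, the likelihood ratio of the second pattern to the first is below $\delta/g=1/4$. This ratio involves at most $2\ell$ signs, and $2\ell g^2\le1/(24\ln N)$. By Lemma~\ref{lem:lr}, $E$ has probability at most $1/N$ under the first pattern. Hence
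\[
\E\big(\E[\omega_t(3)\mid\cG_{t-1}]\big)_+=\E[\omega_t(3)\ind_E]\le\frac\delta{2N}.
\]
The same holds for expert $4$. Since $\delta^2T_0\le N$, we have $\delta/N\le\zeta$ for large $N$. The mask is valid, and its length is $\Theta(N/(\Lambda\Delta^2))$, as required.

\paragraph{Three experts.}
There are two cases, named after the blocks that they use:
\[
\ell=\Big\lfloor\frac{(N\sqrt\Lambda)^{-2/5}}{32\delta^2}\Big\rfloor\ \text{ if }N\le\Delta^{-5/2}\ \text{(coin case)},\qquad
\ell=\Big\lfloor\frac1\delta\Big\rfloor\ \text{ otherwise (burst case)}.
\]
In the coin case $N^{-2/5}\ge\Delta$ and $\Lambda\le120\ln(1/\Delta)$, so $\ell\ge1$ in both cases for small $\Delta$. Put $g=(\Lambda\ell)^{-1/2}\le1/2$ and $q=8\delta/g$, so that $q^2=64\Lambda\delta^2\ell$. In the coin case $N^{-2/5}\le q^2\le2\Lambda N^{-2/5}\le1$. In the burst case $q^2\le64\Lambda\delta\le1$. In particular $g\ge8\delta$.

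Use $\lfloor N/(20q)\rfloor$ blocks of length $\ell$, each of which is \emph{active} with probability $q$. On an inactive block, $\nu_t=0$ and $\omega_t(3)=\delta$. An active block is a coin block or a burst block, according to the case, and has $\omega_t(3)=-g$. Condition (M1) holds on blocks of either type. The length satisfies
\[
\frac{N\ell}{40q}\le T_0\le\frac{N\ell}{20q}=\frac{N\sqrt\ell}{160\,\delta\sqrt\Lambda}.
\]
Thus $T_0=\Theta(N^{4/5}\Delta^{-2}\Lambda^{-3/5})$ in the coin case and $T_0=\Theta(N\Delta^{-3/2}\Lambda^{-1/2})$ in the burst case. Both are $\Omega(\Gamma_3^2/\ln N)$.

To check (M2), condition also on whether the current block is active. By Jensen's inequality this can only increase the quantity to be bounded. That quantity is then zero in the burst case, and at most $q\delta^2\sqrt\ell$ in the coin case, where
\[
\big(q\delta^2\sqrt\ell\big)^2T_0\le\frac{Nq\delta^4\ell^2}{20}=\frac25N\sqrt\Lambda\,(\delta^2\ell)^{5/2}\le32^{-5/2}<64^{-2}.
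\]

To check (M3), write the likelihood ratio of ``active'' to ``inactive'' as a product $\mathcal L_B\mathcal L_Z$, whose factors come from the signs $B_s$ and $Z_s(3)$ seen so far in the block. In the burst case $\mathcal L_B=1$. In the coin case the inequality of arithmetic and geometric means gives
\[
\mathcal L_B=\frac12\prod_s(1+\delta B_s)+\frac12\prod_s(1-\delta B_s)\ge(1-\delta^2)^{\ell/2}\ge\frac12 .
\]
The conditional mean of $\omega_t(3)$ is positive only if $(1-q)\delta>qg\,\mathcal L_B\mathcal L_Z$. Since $qg=8\delta$, this forces $\mathcal L_Z<1/4$. By Lemma~\ref{lem:lr}, that has probability at most $1/N$ in an inactive block. As for four experts, the quantity in (M3) is at most $\delta/N$, and $\delta/N\le\zeta$ because $\delta^2T_0\le N$.

To check (M4), let $J$ be the number of active blocks plus the number of bursts. The mask has at most $2J+1$ pieces. An active block contributes a factor to $2^J$ whose mean is $2$ in the coin case, and at most $2(1+\delta)^\ell\le2e$ in the burst case. Hence
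\[
\E\,2^J\le\big(1+(2e-1)q\big)^{N/(20q)}\le e^{0.23N}.
\]
In the coin case take $\alpha=g$, so that $\alpha^2T_0\le N/q\le N^2$. In the burst case $T_0\le N\delta^{-3/2}\le N^2$. So~\eqref{eq:count} holds, the mask is valid, and Theorem~\ref{thm:lower} is proved.

\section{Proofs of Lemmas~\ref{lem:sign}, \ref{lem:lr} and~\ref{lem:mask}}\label{app:tools}

\paragraph{Lemma~\ref{lem:sign}.}
The left side is the total variation distance between the two conditional laws of $(A_1,\dots,A_n)$. Their Hellinger affinity is $(1-v^2)^{n/2}$. The distance is therefore at most $\sqrt{1-(1-v^2)^n}\le v\sqrt n$.

\paragraph{Lemma~\ref{lem:lr}.}
Under $P$, the logarithm of the ratio is a sum of $n$ independent terms, each at most $\ln\frac{1+g}{1-g}\le3g$ in absolute value. Relative entropy is at most the $\chi^2$ divergence, so each term has mean at least $-4g^2/(1-g^2)\ge-6g^2$. The sum thus has mean at least $-1/2$. Since $(\ln4-1/2)^2>3/4$, Hoeffding's inequality bounds the probability by $\exp\big(-\frac{3/4}{18ng^2}\big)\le1/N$.

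\paragraph{Lemma~\ref{lem:mask}.}
Let $n=\min\{T,T_0\}$ and $\theta=1/(4\sqrt n)\ge16\zeta$. Draw a fair sign $\sigma$ and, given $\sigma$, independent signs $A_t$ with mean $\sigma\theta$. Call expert $1$ the \emph{target} if $\sigma=1$, and expert $2$ otherwise. For $t\le n$, Lemma~\ref{lem:sign} gives
\begin{equation}\label{eq:hidden}
\E\big|\E[A_t\mid A_1,\dots,A_{t-1}]\big|\le\theta^2\sqrt n=\theta/4 .
\end{equation}

Suppose first that $\theta\ge\Delta$, which covers the first alternative of the lemma. Use the centered rewards $(A_t,-A_t,-1,\dots,-1)$ in all $T$ rounds. Given $\sigma$, this is one segment with gap $2\theta$. By~\eqref{eq:hidden}, the target gains at least $3n\theta/4$ on the agent in expectation during the first $n$ rounds, and its expected gain in later rounds is nonnegative. In the original units, $F_T\ge\frac3{32}\sqrt n$ for one value of $\sigma$.

Now suppose that $\theta<\Delta$. Draw a valid mask and its signs, independently of $\sigma$ and the $A_t$. For $t\le n$, use the centered rewards
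\[
\Big(\frac{A_t+B_t}2,\ -\frac{A_t+B_t}2,\ Z_t(3),\dots,Z_t(K)\Big).
\]
After round $n$, give $1$ to the target and $-1$ to all other experts. Fix $\sigma$ and a realization of the mask with fewer than $N$ pieces. By (M1), the result is an $(N,\Delta)$-environment.

Averaged over $\sigma$ and the mask, the target earns $\E[\sigma(\sigma\theta+\nu_t)]/2=\theta/2$ in each round $t\le n$. Even if the agent sees all earlier signs, its conditional expected reward is at most
\[
\tfrac12\big|\E[A_t\mid A_1,\dots,A_{t-1}]\big|+\tfrac12\big|\E[\nu_t\mid\cG_{t-1}]\big|+\sum_{k\ge3}\big(\E[\omega_t(k)\mid\cG_{t-1}]\big)_+ .
\]
By~\eqref{eq:hidden}, (M2) and (M3), this has mean at most $\theta/8+2\zeta$. So the target's expected weight on $[n]$ is at least $n(3\theta/8-2\zeta)$.

Given $\sigma$ and the mask, all means in these rounds lie in $[-\alpha,\alpha]$, so the conditional expected weight is at most $2\alpha n$. By (M4), masks with $N$ or more pieces contribute at most $2\zeta n$ to the average. Hence some choice of $\sigma$ and of a mask with fewer than $N$ pieces gives expected weight at least
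\[
n(3\theta/8-4\zeta)\ge n\theta/8=\sqrt n/32.
\]
The rounds after $n$ cannot decrease it. Dividing by two returns to the original units.

\section{Proof of Lemma~\ref{lem:guard}}\label{app:guard}

The update~\eqref{eq:guard} keeps $w_t$ a probability vector with all entries at least $\epsilon^2$. Let $s$ be the first round of $I$. Dropping the term $\epsilon\pi(k)$, taking logarithms and telescoping gives, for $k=0,\dots,K$,
\begin{equation}\label{eq:tele}
\sum_{t\in I}\ln\frac{1+\gamma(r_t(k)-r_t(0))}{1+\gamma(\hat r_t-r_t(0))}\le\ln\frac1{w_s(k)}+2\epsilon T\le7L .
\end{equation}
Part (a) follows from $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/2$. For $k=0$ the numerator equals one, which gives the first claim of (b). If $w_s=\pi$, the middle expression for $k=0$ is at most $2\epsilon(K+T)\le1/(2T^2)$, which gives the second.

For (c), put $\rho_t=r_t(k)-\hat r_t$. The summand in~\eqref{eq:tele} equals
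\[
-\ln\Big(1-\frac{\gamma\rho_t}{1+\gamma(r_t(k)-r_t(0))}\Big)\ge\frac{\gamma\rho_t}{1+\gamma(r_t(k)-r_t(0))}\ge\gamma\rho_t-2\gamma^2|\rho_t| .
\]
If the guard plays the vector $x_t$, then $|\rho_t|\le1-x_t(k)$, while the gap gives $\E\rho_t\ge\Delta\,\E[1-x_t(k)]$. With $\gamma=\Delta/4$ the summand therefore has mean at least $(\Delta/8)\E\rho_t$, and (c) follows from~\eqref{eq:tele}.

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

We first verify~\eqref{eq:par}. Let $v=h/\Delta$ if $K=3$, and $v=h^2$ otherwise. In each case the definition of $h$ gives
\[
\Delta^{-1/2}\le h\le\frac{101}\Delta,\qquad \lambda=O(\eta Lv),\qquad Nv=O(\Gamma_K^2),\qquad\frac v{\Delta^2h^3}\le\Gamma_K .
\]
It follows that $N\lambda=O(\eta L\Gamma_K^2)=O(L\Gamma_K)$, and that
\[
aH=800\eta Lh+\frac{400\lambda}{\Delta^2Lh^3}=O\big(\eta(L/\Delta+\Gamma_K)\big)=O(c_0).
\]
Also $a\ge8\eta$ and $\kappa\le3c_0/L$, so the first two claims of~\eqref{eq:par} hold for small $c_0$. Finally, $b\ge\Delta b\ge L\ge2$ implies $a\le8\eta+\lambda\le3\lambda$.

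Now fix a complete block, so that $h\le b\le T$. Write $u=Lh$, so that $H=100u$. Let $m_n(k)=\E S_n(k)$, and define $\bar M$ as $M$ is defined in~\eqref{eq:M}, with $m$ in place of $S$. Let $\cE$ be the event that $|S_n(k)-m_n(k)|\le2u$ for all $n$ and $k$. By Hoeffding's inequality it fails with probability at most $2Kbe^{-8L}\le T^{-7}$. On $\cE$ we have $|M-\bar M|\le6u$, and hence
\begin{equation}\label{eq:deficit}
\big|(M-S_b(k))-(\bar M-m_b(k))\big|\le8u\qquad\text{for all }k.
\end{equation}
Apply Lemma~\ref{lem:guard}(a) before and after the switch that attains $M$, and Lemma~\ref{lem:guard}(b) to the whole block. This gives
\begin{equation}\label{eq:G}
G_{jk}\ge M-29u,\qquad G_{jk}\ge(\text{reward of }\beta_{jk})-1/T .
\end{equation}

If $j=k$, then~\eqref{eq:G} gives $G_{jj}\ge\tilde S(j)-1/T=Q_{jj}-1/T$, and the claim follows. So let $j\ne k$.

\paragraph{Case 1: one of the two experts is far behind.}
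Suppose that $\bar M-m_b(j)>92u$; the argument for $k$ is the same. On $\cE$, inequality~\eqref{eq:deficit} gives $\tilde S(j)\le M-84u$. Since $\eta H\le1/32$, we obtain $Q_{jk}\le M-42u+\eta H^2/2\le M-40u\le G_{jk}$, and the claim follows.

\paragraph{Case 2: both $\bar M-m_b(j)$ and $\bar M-m_b(k)$ are at most $92u$.}
On $\cE$, inequality~\eqref{eq:deficit} shows that $S_b(j),S_b(k)\ge M-H$, so these two rewards equal their scores. Switching from $k$ to $j$ after round $n$ has expected reward at most $\bar M$, which gives $m_n(k)-m_n(j)\le92u$. The same holds with $j$ and $k$ exchanged. On $\cE$ we thus have $|D_n|\le96u$ for all $n$, and the trend rule is never clipped, because $a(192u+1)\le2aH\le1/2$.

The unclipped trend rule beats the even split between $j$ and $k$ by
\[
U=a\sum_{n=1}^b(2D_{n-1}+d_{n-1})d_n=a\Big(D_b^2-\sum_nd_n^2+\sum_nd_{n-1}d_n\Big).
\]
Let $V$ be the amount by which the canary rule beats the even split, with $V=0$ if $K\ne3$. Then $V\ge-H-1\ge-2H$ always. On $\cE$ we also have $V\le H$, because $S_b(l)\le M$. By~\eqref{eq:G},
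\begin{equation}\label{eq:X}
Q_{jk}-G_{jk}\le X+\frac1T\ \text{ on }\cE,\qquad\text{where }X=\frac\eta2D_b^2-(1-\kappa)U-\kappa V .
\end{equation}

We have $|X|\le2a(D_b^2+b)+\kappa|V|$, which is always at most $T^2$. On $\cE$, using~\eqref{eq:par} and $|D_b|,\sqrt b\le H$, we get $|X|\le|D_b|/2+\sqrt b$. In particular $\eta|X|\le1$ and $X^2\le\frac54(D_b^2+b)$ on $\cE$.

Put $\bar d_n=\E d_n$ and $m=\E D_b$. By independence, $\E D_b^2\le m^2+b$ and
\[
\E U=a\Big(m^2-\bar d_1^{\,2}-\sum_{n\ge2}\bar d_n(\bar d_n-\bar d_{n-1})\Big)\ge a\Big(\frac34m^2-3z\Big).
\]
Indeed, the subtracted terms total at most $1+2z\le3z$ if $z\ge1$, and equal $m^2/b^2\le m^2/4$ if $z=0$. Consequently
\[
\E X\le\frac\eta2(m^2+b)-\frac a2m^2+3az-\kappa\,\E V .
\]
Using $e^x\le1+x+x^2$ on $\cE$, and then $a\ge8\eta$, we obtain
\begin{equation}\label{eq:mgf}
\E[e^{\eta X}\ind_\cE]\le1+\eta\big(\E X+T^{-5}\big)+\frac54\eta^2(m^2+2b)\le1+\eta\big(\Psi+3az+T^{-5}\big),
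\end{equation}
where
\[
\Psi=3\eta b-\frac a4m^2-\kappa\,\E V\le\lambda-\frac a4m^2 .
\]
It remains to bound $\Psi$. There are three possibilities.
\begin{enumerate}
\item[(i)] If $z\ge1$, then $\Psi+3az\le10\lambda z$, since $a\le3\lambda$.
\item[(ii)] If $z=0$ and the best expert of the block is $j$ or $k$, then $|m|\ge\Delta b$. The definition of $a$ gives $\Psi\le0$.
\item[(iii)] If $z=0$ and the best expert is some $l\notin\{j,k\}$, then $92u\ge\bar M-m_b(j)\ge\Delta b=\Delta hu$. For $K\ge4$ this contradicts $h\ge100/\Delta$, so $K=3$. On $\cE$ the quantity watched by the canary rule stays at least $-4u$, so the rule plays $l$ throughout. Therefore $\E V\ge\Delta b-2bT^{-7}$. As $\kappa\Delta=3\eta$, we get $\Psi\le2\kappa bT^{-7}\le T^{-6}$.
\end{enumerate}
In each case the right side of~\eqref{eq:mgf} is at most $1+\eta(10\lambda z+1/T)$. Together with~\eqref{eq:X}, this proves the lemma.

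\end{document}
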